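\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Probabilistic Join-Chain Network: When Multi-head Attention Can Go Beyond the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model that reasons with uncertain facts needs the probability that its conclusion is true. The join-chain view of Zhang, Chen and Chen reads multi-head attention as a union bound on this probability, and that bound can be wrong by a polynomial factor. We determine exactly which existential positive predicates admit a small attention network that returns the true probability with small relative error. Every such predicate has a finite, computable set of \emph{critical models}. If all of them are forests, a join-chain network with random masks, constant depth and polylogarithmically many heads achieves any constant relative error at all $n$ tokens, for input probabilities of $O(\log n)$ bits. Otherwise every attention network needs size $\Omega(n)$, even to come within a polynomial factor. The first case contains all tree-structured predicates without repeated symbols, at their original depth. The second contains a chain of four joins with a single relation. We also prove that, for every union of conjunctive queries, approximating the probability takes the same time, up to polylogarithmic factors, as evaluating the joins given by its critical models on ordinary data. In particular, every acyclic query without self-joins has a near-linear-time approximation scheme on probabilistic databases.
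\end{abstract}

\section{Introduction}

The facts that a neural model extracts from text or images come with probabilities. Logical reasoning over them should return the probability of the conclusion. Computing it exactly, as DeepProbLog does \cite{deepproblog}, is \#P-hard already for very short rules \cite{dalvi}. Scalable systems therefore replace it with a sum over proofs \cite{tensorlog}, a product relaxation \cite{amizadeh}, or an upper bound computed by a query plan \cite{gatterbauer}. Methods that guarantee a small relative error cost more. Plain sampling needs a number of samples inversely proportional to the answer. The algorithm of Karp, Luby and Madras \cite{klm} starts from the list of all proofs, whose length is a polynomial of degree growing with the rule. Methods based on automata \cite{vanbremen,amarilli} run in time polynomial in both the rule and the data for suitable classes, but do not give near-linear time.

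Multi-head attention \cite{vaswani} has been linked to the same problem. Zhang, Chen and Chen \cite{joinchain} view a head as the join $\exists y\,W(x,y)\wedge P(y)$. They show that chains of joins express a class $\mathcal{FOET}$ of tree-structured predicates, with one layer for each level of the tree. On probabilities, they interpret a head as the union bound of a join. This leaves open whether attention can compute the probability that it bounds, and for which predicates.

In this paper we answer that question for all existential positive predicates. We attach to each predicate finitely many \emph{critical models}, which describe how a proof can economize by using an uncertain fact more than once. If they are all forests, polylogarithmically many heads suffice. If one has a cycle, linear size is necessary at any depth (Theorem~\ref{thm:main}). The same models determine the running time of approximate inference, for symbols of any arity (Theorem~\ref{thm:time}). This is a counterpart, for approximation and fine-grained time, of the Dalvi--Suciu classification of exact inference \cite{dalvi}. Neither theorem rests on a complexity assumption. To our knowledge, both are new, as is the near-linear time bound for acyclic queries without self-joins.

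The closest techniques come from approximate counting. Dell, Lapinskas and Meeks \cite{dlm1,dlm2} reduce counting small witnesses to detecting them, with polylogarithmically many adaptive queries. Addanki, McGregor and Musco \cite{amm} count the edges of a graph non-adaptively by sampling at geometrically spaced rates. Cohen \cite{cohen} estimates all reachability counts of a graph from shared random samples. A weighted count of witnesses is the union bound itself, so our task differs from theirs: we must account for the overlap between witnesses. We borrow the geometric rates and combine them with a backward stopping argument, in the spirit of martingale proofs of the ballot theorem \cite{takacs}. For repeated symbols we use random coloring \cite{ayz} and the decomposition by the first true term \cite{klm}. Critical models adapt the cores of conjunctive queries \cite{chandra}. The lower bound uses the two-party simulation of attention from \cite{sanford,yehudai}.

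\section{Probabilistic Join-Chain Network}\label{sec:example}

A chain of two joins already shows the difficulty:
\begin{equation}\label{eq:two}
P(x)=\exists y\,\exists z\;W_1(x,y)\wedge W_2(y,z)\wedge P_2(z).
\end{equation}
Let the facts hold independently with given probabilities, and let $\mu(x)$ be the probability of $P(x)$. Two attention layers compute the union bound
\[
\sum_y \Pr[W_1(x,y)]\sum_z\Pr[W_2(y,z)]\Pr[P_2(z)].
\]

Take three disjoint $t\times t$ grids $X,Y,Z$, so that there are $n=3t^2$ tokens. With probability one, $W_1$ links each point of $X$ to all points in the same row of $Y$. Each fact $P_2(z)$ with $z\in Z$ has probability $t^{-2}$. In a first input, $W_2$ links each point of $Y$ to the same row of $Z$, again with probability one. In a second input it links it to the same column. For $x\in X$ we get $\mu(x)\le 1/t$ in the first input and $\mu(x)\ge1/2$ in the second. The union bound is $1$ in both.

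Another local formula does not help. Consider a network that uses neither token positions nor randomness. By induction on the layers, the state of a token depends only on its grid and is the same in both inputs, since it aggregates the same multiset of terms. On one of the inputs the network therefore errs by a factor $\Omega(n^{1/4})$.

Our network keeps the joins and adds random masks. If the probabilities have $b$ bits, it proceeds in three steps.
\begin{itemize}
\item \textbf{Step 1}: For each symbol, sample nested sets of facts at $1,2,4,\dots,2^b$ times the nominal rate.
\item \textbf{Step 2}: For each combination of rates, run the Boolean join chain on the sampled facts. These chains occupy parallel heads.
\item \textbf{Step 3}: Each token lowers the rates, one symbol at a time. It stops when the conditional probability of $P(x)$, divided by the rates, becomes too large, or when it reaches the nominal rate. It then reads the truth value of $P(x)$ and divides it by the rates.
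\end{itemize}
The output is an average over repetitions. The conditional probabilities in Step 3 are needed only up to a constant factor, and further parallel chains supply them.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[->,thick,scale=0.85]
\node (a) at (0,0) {$x$};
\node (b) at (1.1,0) {$y_1$};
\node (c) at (2.2,0) {$y_2$};
\node (d) at (3.3,0) {$y_3$};
\node (e) at (4.4,0) {$y_4$};
\draw[dashed] (a)--(b); \draw (b)--(c); \draw (c)--(d); \draw[dashed] (d)--(e);
\node (p) at (6,-0.5) {$x,y_3$};
\node (q) at (8.2,-0.5) {$y_1,y_4$};
\node (r) at (7.1,0.8) {$y_2$};
\draw[dashed] (p)--(q); \draw (q)--(r); \draw (r)--(p);
\end{tikzpicture}
\caption{Using one fact for both dashed atoms folds the chain \eqref{eq:four} into a triangle.}
\label{fig:fold}
\end{figure}

A tree structure is not always enough. Consider
\begin{align}\label{eq:four}
P(x)=\exists y_1\cdots\exists y_4\;&W(x,y_1)\wedge W(y_1,y_2)\nonumber\\
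&\wedge W(y_2,y_3)\wedge W(y_3,y_4).
\end{align}
If every possible fact has a tiny probability $p$, a path contributes $p^4$ and a triangle contributes $p^3$ (Figure~\ref{fig:fold}). Even a rough estimate of $\mu(x)$ can thus reveal a cycle. We show next that such cycles are the only obstacle.

\section{Probabilistic Expressiveness}

Fix an existential positive predicate, also called a union of conjunctive queries,
\begin{equation}\label{eq:general}
P(x)=\exists y_1\cdots\exists y_T\;(D_1\vee\dots\vee D_M).
\end{equation}
Each disjunct $D_i$ is a conjunction of relational atoms in these variables. Symbols may repeat, and $x$ need not occur. Every symbol is declared \emph{uncertain} or \emph{certain}. Let $k\ge1$ bound the number of uncertain atoms in a disjunct. Constant factors in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $P$, and logarithms are binary.

An \emph{input of precision $b\ge2$} gives each fact $e$ over the domain $[n]$ a probability $p_e$ that is a multiple of $2^{-b}$. For certain symbols, $p_e\in\{0,1\}$. A random \emph{world} contains each $e$ independently with probability $p_e$. We write $\mu(x)$ for the probability that $P(x)$ holds in it.

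\begin{definition}[Patterns]
A \emph{pattern} is a finite set of facts together with a distinguished element, its root. Its elements are the root and the arguments of its facts. Each disjunct is a pattern with root $x$. A \emph{homomorphism} is a map on elements that preserves the root and sends facts to facts. It is \emph{faithful} if distinct uncertain facts have distinct images. A \emph{model} is a pattern that receives a homomorphism from some disjunct.
\end{definition}

\begin{definition}[Critical models]
A model $C$ is \emph{critical} if every faithful homomorphism $\sigma:B\to C$ from a model $B$ has a right inverse, that is, a homomorphism $\tau:C\to B$ with $\sigma\circ\tau=\mathrm{id}$. A finite family of models, each with at most $k$ uncertain facts, is \emph{complete} if every model receives a faithful homomorphism from one of its members.
\end{definition}

\begin{theorem}\label{thm:critical}
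Up to isomorphism, the critical models form a finite complete family that can be computed from $P$. If no disjunct repeats an uncertain symbol, then the disjuncts also form a complete family.
\end{theorem}

For networks we assume that all symbols have arity at most two. The graph of a pattern joins two distinct elements when they occur in a common fact. We call the pattern a \emph{forest} if this simple undirected graph has no cycle. As in \cite{joinchain}, we turn a forest into a rooted tree by linking the root to one node of every other component. Its \emph{height} is the least height of such a tree.

\begin{definition}[Attention network]\label{def:network}
There is one token for each $x\in[n]$. Its initial state is a function of $x$ and of the probabilities of the facts that mention no other element. A head returns $\sum_y\mathbf A_{xy}\mathbf V_y$ to token $x$. The vector $\mathbf V_y$ is a function of the state of $y$. The weight $\mathbf A_{xy}$ is a function of $x$, $y$, their states, and the probabilities of the binary facts on $x,y$. It may also depend on the maximum over row $x$ of a score of the same form. After each layer, the new state of a token is a function of its old state and its head outputs. Its output is a function of its last state.

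All these functions are arbitrary. They may depend on $n$, on $b$ and on a shared random seed. With $L$ layers, $H$ heads per layer, value dimension $d$, and $w$-bit fixed-point scores, weights and values, the \emph{size} is $LHd(w+\lceil\log n\rceil)$.
\end{definition}

The row maximum and a constant value coordinate cover hard attention and numerically stable softmax. Relations enter through the attention weights, as in \cite{shaw}. A \emph{probabilistic join-chain network} is the special case in which every $\mathbf A$ is a random $0/1$ mask, every value is a bit, and the layers only clip sums at $1$, take conjunctions and copy bits. A final feed-forward block runs in time polynomial in the number of heads.

\begin{theorem}\label{thm:main}
Let $P$ have symbols of arity at most two.

(a) Suppose that the critical models, or the members of any other complete family, are forests of height at most $L$. For all $n$, $b$ and $\eps,\delta\in(0,1/2]$, there is a probabilistic join-chain network with $L$ layers and
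\begin{equation}\label{eq:heads}
O\!\left(\eps^{-O(k^2)}\,b^k(\log b)^{k-1}\log(n/\delta)\right)
\end{equation}
heads with the following property. On every input of precision $b$, with probability at least $1-\delta$, every token $x$ outputs a number between $(1-\eps)\mu(x)$ and $(1+\eps)\mu(x)$.

(b) Suppose that some critical model is not a forest. For every constant $\gamma>0$ there is $b=O(\log n)$ for which the following holds. If, on every input of precision $b$, an attention network is within a factor $n^\gamma$ of $\mu(x)$ at all tokens with probability at least $2/3$, then its size is $\Omega(n)$.
\end{theorem}

For ordinary algorithms we allow any arity. The length $N$ of an input is the size of the domain plus the number of facts of positive probability.

\begin{definition}[Test]
A \emph{test} for a pattern $C$ assigns a set $R_\alpha$ of facts to each fact $\alpha$ of $C$. It \emph{succeeds at $x$} if some map $\sigma$ from the elements of $C$ to the domain sends the root to $x$ and satisfies $\sigma(\alpha)\in R_\alpha$ for all $\alpha$. To answer the test is to list these $x$. Its length is the size of the domain plus $\sum_\alpha|R_\alpha|$.
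\end{definition}

A test is an ordinary join with a separate table for each atom. In the next theorem, algorithms may be randomized with error probability $1/3$, and $\mathsf T(N)\ge N$ is nondecreasing.

\begin{theorem}\label{thm:time}
Let $P$ have symbols of any arity.

(a) If tests for every critical model, or for every member of another complete family, can be answered in time $\mathsf T(N)$, then all $\mu(x)$ can be approximated with relative error $\eps\le1/2$ in total time $\mathsf T(O(N))\cdot\mathrm{poly}(b,\log N,1/\eps)$. The degree of the polynomial depends only on $k$.

(b) If, for some constant $\gamma>0$, all $\mu(x)$ can be approximated within a factor $N^\gamma$ in time $\mathsf T(N)$ whenever $b=O(\log N)$, then tests for every critical model can be answered in time $\mathsf T(O(N))+O(N\log N)$.
\end{theorem}

Tests for acyclic patterns take near-linear time by the semijoin algorithm of Yannakakis \cite{yannakakis}. Hence the time in (a) is $N\cdot\mathrm{poly}(b,\log N,1/\eps)$ whenever every disjunct is acyclic and repeats no uncertain symbol. If $P$ is a single disjunct without any repeated symbol, its only endomorphism is the identity, so it is critical. For every such query, cyclic or not, approximate inference therefore has the same time exponent as ordinary evaluation.

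We return to the examples. The predicate \eqref{eq:two} repeats no symbol, so two layers suffice, although its exact probability is \#P-hard \cite{dalvi}. More generally, a predicate in $\mathcal{FOET}$ whose disjuncts repeat no uncertain symbol needs no more layers than its Boolean network in \cite{joinchain}. For \eqref{eq:four} with $W$ uncertain, the directed triangle is critical. Indeed, every model contains a four-step walk from the root, and any homomorphism to the triangle gives its first and last edges the same image. If the homomorphism is faithful, these edges coincide, and the first three edges give a right inverse. The same argument applies to longer chains. For a chain of at most three atoms, the chain itself and its homomorphic images with at most two facts form a complete family of forests. A chain of joins with one uncertain relation thus has a small network exactly when its length is at most three.

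\section{Rethink Multi-head Attention as Sampling of Worlds}\label{sec:sampling}

On a sampled set of facts, a clipped union bound is exact. Take a test for a forest and view the forest as a rooted tree. For a node $v$, let $u_v(y)$ indicate that the conditions $\sigma(\alpha)\in R_\alpha$ for the facts on $v$ alone hold when $\sigma(v)=y$. Facts without arguments are assigned to the root. For a child $c$ of $v$, let $\mathbf A^{vc}_{yz}$ indicate that the conditions for the facts on both $v$ and $c$ hold when $\sigma(v)=y$ and $\sigma(c)=z$. Then
\begin{equation}\label{eq:join}
\mathbf V^v_y=u_v(y)\prod_{c\text{ child of }v}\min\Big\{1,\sum_z\mathbf A^{vc}_{yz}\mathbf V^c_z\Big\}
\end{equation}
indicates that the subtree at $v$ can be matched at $y$, by induction from the leaves. This is the join chain of \cite{joinchain}. It answers the test at all tokens with one head per edge and one layer per level.

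We must recover a possibly tiny probability from few such answers. All tokens share the same masks, so the samples cannot be adapted to any one of them.

Call a Boolean function of subsets $S_1,\dots,S_k$ of a finite set \emph{distributive} if, in each argument,
\[
f(\dots,S\cup S',\dots)=f(\dots,S,\dots)\vee f(\dots,S',\dots).
\]
The answer of a test at $x$ is distributive in its tables. A random set has \emph{precision $b$} if each element belongs to it with probability either $0$ or at least $2^{-b}$. Its elements may be arbitrarily correlated.

Let $\omega_1,\dots,\omega_k$ be independent random sets of precision $b\ge2$, and let $\xi$ be a further independent random variable. A \emph{sampling scheme} draws independent copies of these variables and evaluates the given functions at a list of tuples. The $i$-th argument of a tuple is a union of copies of $\omega_i$, and the last argument, if present, is a copy of $\xi$. Which copies are used in which tuple is fixed in advance, independently of the functions. The output is computed from the resulting bits.

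\begin{theorem}\label{thm:estimate}
For $\eps\in(0,1/2]$ there is a sampling scheme with $O_k(\eps^{-2k-3}b^k(\log b)^{k-1})$ evaluations and the following property. For all $f(S_1,\dots,S_k)$ and $g(S_1,\dots,S_k,\xi)$ that are distributive in $S_1,\dots,S_k$, with probability at least $3/4$ its output differs from $\Pr[f\wedge\neg g]$ by at most $\eps\Pr[f\vee g]$. Both probabilities are taken at $(\omega_1,\dots,\omega_k,\xi)$. The output is computed in time polynomial in the number of evaluations.
\end{theorem}

With $g=0$ this is a relative approximation of $\Pr[f]$, at a cost that does not depend on the number of facts or proofs. The function $g$ lets us avoid counting a world twice when symbols repeat.

\section{Discussion}

In the Boolean network of \cite{joinchain}, parallel heads handle the branches of a formula. Here they also evaluate one branch at many sampling rates, and this corrects the union bound without added depth. Relative error matters for likelihoods, since it gives $\log\mu(x)$ with small additive error however unlikely the conclusion is. Theorem~\ref{thm:estimate} needs independence only between the sets $\omega_i$. For a single tree-structured disjunct without repeated symbols, the method therefore allows any dependence among the facts of one relation, provided that the masks can be sampled. One example is a relation in which each $x$ draws exactly one $y$ from a softmax row.

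The lower bound treats binary relations as arbitrary inputs, as in a knowledge graph. It makes no claim about relations determined by short token features. The upper bound is an expressiveness result with large constants, and we do not show that training finds such a network. Two quantitative questions remain. One is whether the dependence on $\eps$ can be reduced to $\eps^{-2}$. The other is whether the exponent of $b$ can be made independent of $k$ for trees. For black-box counting of witnesses of size $k$, an overhead of $\log^{\Omega(k)}n$ is unavoidable \cite{dlm2}.

\section{Conclusion}

A small attention network can approximate the true probability of an existential positive predicate exactly when its critical models are forests. In that case, join chains with random masks are enough. The critical models also determine the time needed for approximate inference, for every union of conjunctive queries.

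\onecolumn
\appendix

\subsection{Proof of Theorem \ref{thm:critical}}

A \emph{folding} of a disjunct is obtained as follows. Partition its uncertain atoms into blocks of atoms with the same symbol, and identify the corresponding arguments of the atoms in each block. Make no other identifications. There are finitely many foldings, and each is a model with at most $k$ uncertain facts.

Let $\sigma:D_i\to B$ be a homomorphism, and put two uncertain atoms in one block when they have the same image. Then $\sigma$ factors through the resulting folding, and the induced homomorphism to $B$ is faithful. So the foldings form a complete family. If no disjunct repeats an uncertain symbol, the foldings are the disjuncts. This proves the second claim.

Write $B\preceq B'$ if there is a faithful homomorphism $B\to B'$. This is a preorder, and we call two models equivalent if each is below the other. Given a model $B$, choose $C'$ minimal among the finitely many foldings below $B$. Every model $B'\preceq C'$ has a folding below it, so minimality gives $C'\preceq B'$. Let $C$ be a model equivalent to $C'$ with the fewest facts. Then $C\preceq B$.

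We claim that $C$ is critical. The image of a faithful endomorphism of $C$ is a model equivalent to $C$, so it contains all facts of $C$. The endomorphism is therefore onto the elements. It is a permutation of a finite set, so its inverse is one of its powers, and it is an automorphism. Now let $\sigma:B'\to C$ be faithful, where $B'$ is a model. By the previous paragraph there is a faithful $\tau:C\to B'$. Then $\sigma\circ\tau$ is an automorphism, and $\tau\circ(\sigma\circ\tau)^{-1}$ is a right inverse of $\sigma$. Thus every model lies above a critical model.

Every critical model receives a faithful homomorphism from a folding. Its right inverse is injective, so the critical model is isomorphic to a subpattern of that folding. This gives finiteness and the bound of $k$ uncertain facts. Finally, criticality need only be checked for homomorphisms from foldings. Indeed, given a faithful $\sigma:B\to C$, take a faithful $\sigma'$ from a folding to $B$. If $\tau$ is a right inverse of $\sigma\circ\sigma'$, then $\sigma'\circ\tau$ is a right inverse of $\sigma$. A finite search therefore finds all critical models. \hfill$\blacksquare$

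\subsection{Proof of Theorem \ref{thm:estimate}}

Distributive functions are monotone. They are closed under disjunction and under fixing arguments.

\medskip
\textbf{The Simple Case: One Random Set}

Let $\omega$ have precision $b$. A \emph{ladder} for $\omega$ is the sequence $\Omega_0\subseteq\dots\subseteq\Omega_b$, where $\Omega_j$ is the union of the first $2^j$ of $2^b$ independent copies of $\omega$. A \emph{stopping rule} is a random index $J\in\{0,\dots,b\}$ such that, for each $j<b$, the event $\{J>j\}$ is determined by $\Omega_{j+1},\dots,\Omega_b$ and by randomness independent of the copies. Thus a stopping rule reads the ladder from the top down.

\begin{lemma}\label{lem:stop}
Let $\zeta$ be independent of the ladder and of the stopping rule $J$, and let $\varphi(S,\zeta)$ be distributive in $S$. Put
\[
\psi(S)=\Pr_\zeta[\varphi(S,\zeta)],\qquad F=\E\,\psi(\omega),\qquad X_j=2^{-j}\psi(\Omega_j),\qquad \theta=\Pr[J>0].
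\]
(i) Almost surely, $X_b\le F$, and $X_j\le2X_{j+1}$ for all $j<b$.

\noindent(ii) $(1-2\sqrt\theta\,)F\le\E X_J\le F$.
\end{lemma}

\begin{IEEEproof}
Put $q(\zeta)=\Pr_\omega[\varphi(\omega,\zeta)]$, so that $\E q=F$. If $\varphi(\Omega_b,\zeta)=1$, then $\varphi(\emptyset,\zeta)=1$ or $\varphi(\{e\},\zeta)=1$ for some $e\in\Omega_b$. Almost surely every $e\in\Omega_b$ has positive probability, so in both cases $q(\zeta)\ge2^{-b}$. Averaging $2^{-b}\varphi(\Omega_b,\zeta)\le q(\zeta)$ over $\zeta$ gives $X_b\le F$. The rest of (i) is monotonicity.

For (ii), let $\Omega'_j$ be the union of the copies numbered $2^j+1,\dots,2^{j+1}$, so that $\Omega_{j+1}=\Omega_j\cup\Omega'_j$. Exchanging these copies with the first $2^j$ preserves the joint distribution. It fixes $\Omega_{j+1},\dots,\Omega_b$, and hence the event $\{J>j\}$. Therefore
\begin{align*}
\E\big[\mathbf 1_{J>j}(X_j-X_{j+1})\big]
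&=2^{-j-1}\,\E\big[\mathbf 1_{J>j}\big(\psi(\Omega_j)+\psi(\Omega'_j)-\psi(\Omega_j\cup\Omega'_j)\big)\big]\\
&=2^{-j-1}\Pr\big[J>j\text{ and }\varphi(\Omega_j,\zeta)=\varphi(\Omega'_j,\zeta)=1\big],
\end{align*}
where the second equality uses distributivity. Summed over $0\le j<b$, the left side is $\E X_0-\E X_J=F-\E X_J$. This proves $\E X_J\le F$.

Given $\zeta$, the two events involving $\varphi$ are independent, and each has probability at most $2^jq(\zeta)$. The event $\{J>j\}$ has probability at most $\theta$. Hence
\[
F-\E X_J\le\E_\zeta\sum_{j\ge0}2^{-j-1}\min\{4^jq^2,\theta\}.
\]
The terms with $2^jq\le\sqrt\theta$ equal $2^{j-1}q^2$ and sum to at most $q\sqrt\theta$. The remaining terms equal $2^{-j-1}\theta$ and also sum to at most $q\sqrt\theta$. So the right side is at most $2F\sqrt\theta$.
\end{IEEEproof}

The rule $J$ need not be related to $\varphi$. We will choose $J$ by looking at $f$, and then apply the lemma to other functions.

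\medskip
\textbf{The General Case: A Constant Factor}

\begin{lemma}\label{lem:coarse}
For $k\ge1$ and $\delta\in(0,1/2]$ there is a sampling scheme with $O_k(b^k(\log b)^{k-1}\log(1/\delta))$ evaluations that, for every distributive $f$ with $F=\Pr[f(\omega_1,\dots,\omega_k)]$, returns a number in $[F,400^kF]$ with probability at least $1-\delta$. For $k=0$, one evaluation returns $F$ exactly.
\end{lemma}

\begin{IEEEproof}
We use induction on $k$. The case $k=0$ is immediate. For $k\ge1$, take a ladder for $\omega_1$, and use Lemma~\ref{lem:stop} with $\varphi=f$ and $\zeta=(\omega_2,\dots,\omega_k)$. We claim that $X^*=\max_jX_j$ satisfies
\begin{equation}\label{eq:quantile}
\Pr[X^*>100F]\le0.01\qquad\text{and}\qquad\Pr[X^*\ge F/4]\ge0.05 .
\end{equation}
If $F=0$, then $X^*=0$ by (i), and both bounds hold. Suppose $F>0$. For the first bound, let $J$ be the largest $j$ with $X_j>100F$, or $0$ if there is none, and apply Markov's inequality to $X_J$. For the second, let $J$ be the largest $j\ge1$ with $X_j\ge F/4$, or $0$ if there is none. By (i), we have $X_J\le F/2$ if $J<b$, and $X_J\le F$ if $J=b$. By (ii), $1-2\sqrt\theta\le(1+\theta)/2$. This forces $\theta>0.05$ and proves \eqref{eq:quantile}.

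For each $j$, run the scheme for $k-1$ on $f(\Omega_j,\cdot)$ with fresh samples and failure probability $0.01/(b+1)$. Multiply the result by $2^{-j}$, and let $\widetilde X^*$ be the maximum over $j$. With probability at least $0.99$ we have $X^*\le\widetilde X^*\le400^{k-1}X^*$. Thus
\[
\Pr[\widetilde X^*>100\cdot400^{k-1}F]\le0.02\qquad\text{and}\qquad\Pr[\widetilde X^*\ge F/4]\ge0.04 .
\]
Repeat independently $s=O(\log(1/\delta))$ times, with $s$ a multiple of $100$, and return four times the $(0.03s)$-th largest value. By Hoeffding's inequality, the result lies in $[F,400^kF]$ with probability at least $1-\delta$. The $s(b+1)$ recursive calls are fixed in advance and give the stated count.
\end{IEEEproof}

\medskip
\textbf{The General Case: Error $\eps$}

Put $F=\Pr[f]$ and
\[
\Gamma=400^k,\qquad K=\lceil32k^2\Gamma/\eps^2\rceil,\qquad s=\lceil40\,\Gamma K^k/\eps^2\rceil .
\]
First use Lemma~\ref{lem:coarse} to obtain $\widetilde F\in[F,\Gamma F]$, with failure probability $1/40$. Then average $s$ trials, each with fresh samples.

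\emph{One trial.} Draw a ladder $(\Omega^i_j)_j$ for each $\omega_i$, and a copy of $\xi$. For every $1\le i\le k$ and every $(j_1,\dots,j_i)\in\{0,\dots,b\}^i$, define
\[
X(j_1,\dots,j_i)=2^{-(j_1+\dots+j_i)}\Pr_{\omega_{i+1},\dots,\omega_k}\big[f(\Omega^1_{j_1},\dots,\Omega^i_{j_i},\omega_{i+1},\dots,\omega_k)\big].
\]
For each of these numbers $X$, Lemma~\ref{lem:coarse} with fresh samples gives an estimate $\widetilde X\in[X,\Gamma X]$. We give these calls equal failure probabilities that sum to $1/40$ over all trials. We also evaluate $f$ and $g$ at all $(b+1)^k$ combinations of ladder sets, using the copy of $\xi$ for $g$. This list of evaluations does not depend on $f$ or $g$.

For $i=1,\dots,k$ in turn, let $J_i$ be the largest $j\ge1$ with
\[
\widetilde X(J_1,\dots,J_{i-1},j)>K^i\widetilde F,
\]
or $0$ if there is none. The trial returns
\[
Y=2^{-(J_1+\dots+J_k)}\,(f\wedge\neg g)(\Omega^1_{J_1},\dots,\Omega^k_{J_k},\xi).
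\]

\emph{Conventions for the analysis.} If $F=0$, distributivity shows that $f$ almost surely vanishes on unions of copies. Then $Y=0$, which is exact. So assume $F>0$. Replace every estimate $\widetilde F$ or $\widetilde X$ that falls outside its range by the true value. With probability at least $19/20$ this changes nothing, so we may analyze the corrected procedure. A corrected estimate is still a function of the sets substituted into $f$ and of its own fresh samples.

Condition on $\widetilde F$. The trials are then independent and identically distributed. Within a trial, let $\mathcal H_i$ consist of the first $i$ ladders and the estimates with at most $i$ indices. It determines $J_1,\dots,J_i$. Given $\mathcal H_{i-1}$, the index $J_i$ is a stopping rule for the $i$-th ladder.

\emph{The stopped values are bounded.} Put $Z_0=F$ and $Z_i=X(J_1,\dots,J_i)$. We show by induction that
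\begin{equation}\label{eq:bounded}
Z_i\le2K^i\widetilde F .
\end{equation}
This holds for $i=0$. Lemma~\ref{lem:stop}(i) gives $X(J_1,\dots,J_{i-1},b)\le Z_{i-1}$. The estimate of this number is therefore at most $2\Gamma K^{i-1}\widetilde F\le K^i\widetilde F$, so $J_i<b$. By (i) again and the maximality of $J_i$,
\[
Z_i\le2X(J_1,\dots,J_{i-1},J_i+1)\le2\widetilde X(J_1,\dots,J_{i-1},J_i+1)\le2K^i\widetilde F .
\]

\emph{Stopping early is rare.} If $J_i>0$, then $Z_i>K^i\widetilde F/\Gamma$. Lemma~\ref{lem:stop}(ii) gives $\E[Z_i\mid\mathcal H_{i-1}]\le Z_{i-1}$. By \eqref{eq:bounded} and Markov's inequality,
\begin{equation}\label{eq:rare}
\Pr[J_i>0\mid\mathcal H_{i-1}]\le\frac{2\Gamma}{K}\le\Big(\frac{\eps}{4k}\Big)^2 .
\end{equation}

\emph{Bias.} Let $\varphi$ be $f\vee g$ or $g$. Both are distributive. Put
\[
Z^\varphi_i=2^{-(J_1+\dots+J_i)}\Pr_{\omega_{i+1},\dots,\omega_k,\xi}\big[\varphi(\Omega^1_{J_1},\dots,\Omega^i_{J_i},\omega_{i+1},\dots,\omega_k,\xi)\big].
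\]
By Lemma~\ref{lem:stop}(ii) and \eqref{eq:rare},
\[
\Big(1-\frac{\eps}{2k}\Big)Z^\varphi_{i-1}\le\E[Z^\varphi_i\mid\mathcal H_{i-1}]\le Z^\varphi_{i-1}.
\]
Hence $(1-\eps/2)\Pr[\varphi]\le\E Z^\varphi_k\le\Pr[\varphi]$. The indices $J_i$ do not depend on the copy of $\xi$, and $f\wedge\neg g=(f\vee g)-g$. So $\E Y=\E Z_k^{f\vee g}-\E Z_k^{g}$. The two biases have the same sign, and each has magnitude at most $\frac\eps2\Pr[f\vee g]$. Thus
\[
\big|\E Y-\Pr[f\wedge\neg g]\big|\le\tfrac\eps2\Pr[f\vee g].
\]

\emph{Variance.} We have $0\le Y\le Z_k\le2\Gamma K^kF$ and $\E Z_k\le F$, so $\E Y^2\le2\Gamma K^kF^2$. By Chebyshev's inequality, the average of $s$ trials is within $\eps F/2$ of $\E Y$ with probability at least $4/5$. Since $F\le\Pr[f\vee g]$, the claimed error bound fails with probability at most $1/5+1/20=1/4$.

\emph{Cost.} There are $s=O_k(\eps^{-2k-2})$ trials. Each call to Lemma~\ref{lem:coarse} inside a trial has $\log(1/\delta)=O_k(\log(b/\eps))$. For $1\le i<k$, the calls with $i$ indices use
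\[
O_k\big(b^i\cdot b^{k-i}(\log b)^{k-i-1}\log(b/\eps)\big)=O_k\big(b^k(\log b)^{k-1}\log(1/\eps)\big)
\]
evaluations per trial. The calls with $k$ indices and the evaluations for $Y$ use $O_k(b^k)$ per trial. The call for $\widetilde F$ uses $O_k(b^k(\log b)^{k-1})$. This gives the stated total. The output is computed by comparisons, order statistics and arithmetic on numbers of $O_k(b+\log(1/\eps))$ bits. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

The two lemmas of this subsection hold for symbols of any arity.

\medskip
\textbf{The Upper Bound}

\begin{lemma}\label{lem:tests}
Let $\mathcal C$ be a complete family. There is a random list of tests for members of $\mathcal C$, with the number of tests bounded by \eqref{eq:heads}, that has the following properties. The tables contain only facts of positive probability. Whether a fact $e$ belongs to a table is determined by $e$, $p_e$ and the random seed. With probability at least $1-\delta$, for every $x$, a fixed polynomial-time function of the answers at $x$ lies between $(1-\eps)\mu(x)$ and $(1+\eps)\mu(x)$.
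\end{lemma}

\begin{IEEEproof}
Put $m=\lceil k^2/\eps\rceil$. Let $\eta_1,\dots,\eta_m$ be independent sets of uncertain facts, each containing $e$ independently with probability $1-(1-p_e)^{1/m}$. Their union is distributed as the uncertain part of a world. Since $1-(1-p_e)^{1/m}\ge p_e/m$, each has precision $b'=b+\lceil\log m\rceil$.

Fix $x$. For a $k$-element set $\pi\subseteq[m]$, define a function $f_\pi$ of sets $(S_i)_{i\in\pi}$ as follows. For each $C\in\mathcal C$ and each injection $\kappa$ from the uncertain facts of $C$ into $\pi$, form the test with $R_\alpha=S_{\kappa(\alpha)}$ for uncertain $\alpha$. For certain $\alpha$, let $R_\alpha$ be the set of true certain facts. Let $f_\pi=1$ if one of these tests succeeds at $x$. Each test uses each $S_i$ for at most one fact, so $f_\pi$ is distributive. Let $\nu$ be the probability that $f_\pi((\eta_i)_{i\in\pi})=1$ for some $\pi$. We claim that
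\begin{equation}\label{eq:color}
(1-\eps/2)\,\mu(x)\le\nu\le\mu(x).
\end{equation}
A successful test maps a model into the world, which gives the upper bound. For the lower bound, condition on a world in which $P(x)$ holds. By completeness, we can fix a faithful homomorphism from some $C\in\mathcal C$ into this world, rooted at $x$. The uncertain facts of $C$ have distinct images $e_1,\dots,e_r$, with $r\le k$. Given the world, the sets $\{i:e_t\in\eta_i\}$ for $t=1,\dots,r$ are nonempty and independent, and their distributions are invariant under permutations of $[m]$. Choosing a uniform member of each gives $r$ independent uniform indices. They are distinct with probability at least $1-k^2/(2m)\ge1-\eps/2$. In that case they define an injection $\kappa$ whose test succeeds, for any $\pi$ containing them. This proves \eqref{eq:color}.

Order the sets $\pi$, and put $g_\pi=\bigvee_{\pi'<\pi}f_{\pi'}$. Then
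\[
\nu=\sum_\pi\Pr[f_\pi\wedge\neg g_\pi]\qquad\text{and}\qquad\Pr[f_\pi\vee g_\pi]\le\nu .
\]
Apply Theorem~\ref{thm:estimate} to $f_\pi$ and $g_\pi$, with the $k$ sets $(\eta_i)_{i\in\pi}$, with $\xi=(\eta_i)_{i\notin\pi}$, and with error $\eps/(2m^k)$. Take the median of $O(\log(nm^k/\delta))$ independent runs, and sum over $\pi$. With probability at least $1-\delta/n$, the result is within $\eps\nu/2$ of $\nu$. By \eqref{eq:color}, it is then within $\eps\mu(x)$ of $\mu(x)$.

The evaluated tuples do not depend on the functions, so the same tests serve every $x$. A union bound over $x$ gives failure probability $\delta$. One evaluation of $f_\pi$ or $g_\pi$ takes $O(m^k)$ tests. The total number of tests is
\[
O\Big(m^{2k}\,(m^k/\eps)^{2k+3}\,(b')^k(\log b')^{k-1}\log(nm^k/\delta)\Big),
\]
which is bounded by \eqref{eq:heads}. Each table for an uncertain fact is a union of copies of some $\eta_i$. We generate such a copy by comparing $1-(1-p_e)^{1/m}$ with a uniform number assigned to $e$ and to that copy. This gives the two claims about the tables.
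\end{IEEEproof}

Now suppose that the members of $\mathcal C$ are forests of height at most $L$. Run \eqref{eq:join} for all tests of Lemma~\ref{lem:tests} in parallel. The bits $u_v(y)$ are part of the initial state of token $y$. Each mask entry $\mathbf A^{vc}_{yz}$ depends only on $y$, $z$, the seed, and the probabilities of the binary facts on $y,z$. A node whose subtree has height $l$ is computed in layer $l$, and earlier bits are copied forward. After $L$ layers, token $x$ holds the answers of all tests at $x$. The final block applies the function from the lemma. Each test takes $O(1)$ heads, which proves (a).

\medskip
\textbf{The Lower Bound}

Let $C$ be critical. A \emph{$C$-colored instance} is a set $G$ of facts with a map $\rho$ from the domain to the elements of $C$ that sends facts of $G$ to facts of $C$. Suppose that $\rho(x)$ is the root. A \emph{copy at $x$} is a homomorphism $\tau$ from $C$ to $G$, rooted at $x$, with $\rho\circ\tau=\mathrm{id}$.

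\begin{lemma}\label{lem:gap}
Let $C$ have $u$ uncertain facts, and let $G$ have at most $N$ facts. Give probability $p$ to the uncertain facts of $G$, probability $1$ to its certain facts, and probability $0$ to all other facts. Suppose that $\rho(x)$ is the root. If there is a copy at $x$, then $\mu(x)\ge p^u$. Otherwise $\mu(x)\le(Np)^{u+1}$.
\end{lemma}

\begin{IEEEproof}
A copy is present with probability $p^u$, and it makes $P(x)$ true. For the second claim, let $B$ be a possible world, rooted at $x$, in which $P(x)$ holds and which has at most $u$ uncertain facts. Its image $\rho(B)$ is a model contained in $C$. The inclusion is faithful, so it has a right inverse, and hence $\rho(B)=C$. Thus $\rho$ maps the at most $u$ uncertain facts of $B$ onto the $u$ uncertain facts of $C$. It is therefore faithful on $B$, and its right inverse is a copy at $x$. So if there is no copy at $x$, then $P(x)$ requires at least $u+1$ uncertain facts to be present. This has probability at most $\binom N{u+1}p^{u+1}\le(Np)^{u+1}$.
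\end{IEEEproof}

Consequently, if
\begin{equation}\label{eq:gap}
p=2^{-b}<N^{-u-1}\Lambda^{-2},
\end{equation}
then an approximation of $\mu(x)$ within a factor $\Lambda$ decides whether there is a copy at $x$.

We use the following theorem \cite{ks}. If Alice and Bob each hold a subset of a universe of size $r$, then deciding with probability at least $2/3$ whether the subsets intersect takes $\Omega(r)$ bits of communication, even with shared randomness.

Let $v_1,\dots,v_\ell$ be a cycle in the graph of $C$, where $\ell\ge3$. Let $C$ have $a$ elements, and put $t=\lfloor n/a\rfloor$. Alice holds $I\subseteq[t]^2$ and Bob holds $I'\subseteq[t]^2$. The domain consists of the pairs $(v,i)$, where $v$ is an element of $C$ and $i\in[t]$, with $\rho(v,i)=v$. Any remaining tokens occur in no fact and are ignored. For every fact of $C$ and every choice of an index $i_v$ for each of its elements $v$, replace each $v$ by $(v,i_v)$. Put the resulting fact in $G$, subject to three restrictions:
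\begin{itemize}
\item a fact on $v_1,v_2$ requires $(i_{v_1},i_{v_2})\in I$;
\item a fact on $v_2,v_3$ requires $(i_{v_3},i_{v_2})\in I'$;
\item a fact on any other edge of the cycle requires its two indices to be equal.
\end{itemize}
A copy is a choice of indices for all elements of $C$ that meets these restrictions. The third one says that $i_{v_3}=\dots=i_{v_\ell}=i_{v_1}$. So there is a copy at some $x$ exactly when $I\cap I'\neq\emptyset$. We have $N=O(n^2)$, and \eqref{eq:gap} holds with $\Lambda=n^\gamma$ for some $b=O(\log n)$. The outputs of the network in (b) thus decide whether $I$ and $I'$ intersect.

The players simulate the network, using their shared randomness as its seed. Both know all initial states, because facts on at most one element do not depend on $I$ or $I'$. Assign to Alice the ordered pairs of tokens whose two colors are $v_1$ and $v_2$, and assign all other pairs to Bob. Each player knows the probabilities of the facts on their own pairs. Suppose that both know all states before some layer. For each head and each row, they exchange the maxima of the scores over their own pairs. They can then compute their own weights, and they exchange their parts of the sum $\sum_y\mathbf A_{xy}\mathbf V_y$. This takes $O(d(w+\log n))$ bits. Afterwards both know all states after the layer.

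The whole simulation uses $O(n\cdot LHd(w+\log n))$ bits, and this must be $\Omega(t^2)=\Omega(n^2)$. The size is therefore $\Omega(n)$, which proves (b). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:time}}

For (a), apply Lemma~\ref{lem:tests} with $\delta=1/10$. Every test has length $O(N)$. The copies inside a ladder need not be drawn one by one. For each fact $e$ of positive probability, it suffices to sample the first level that contains it, if any, using
\[
\Pr[e\in\Omega_j]=1-(1-p_e)^{2^j/m}.
\]
Different ladders use disjoint copies, and different facts are independent. The sets in a copy of $\xi$ are sampled in the same way, with $j=0$. In total we use $N\cdot\mathrm{poly}(b,\log N,1/\eps)$ such probabilities. Computing each to $O(\log(Nb/\eps))$ bits changes the joint distribution by at most $1/10$ in total variation, and takes time $\mathrm{poly}(b,\log N,1/\eps)$ per probability. Answer each test by the given algorithm, with a majority vote over logarithmically many runs, so that all answers are correct with probability at least $9/10$. Then compute the output at each of the at most $N$ elements. The total failure probability is at most $3/10$, and the time is as claimed.

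For (b), take a test for a critical model $C$. Form a $C$-colored instance on the pairs $(v,z)$, where $v$ is an element of $C$ and $z$ is in the domain of the test, with $\rho(v,z)=v$. For each fact $\alpha=W(v_1,\dots,v_r)$ of $C$, consider the facts $W(z_1,\dots,z_r)\in R_\alpha$ in which $z_i=z_j$ whenever $v_i=v_j$. For each of them, include $W((v_1,z_1),\dots,(v_r,z_r))$. The test succeeds at $x$ exactly when there is a copy at $(\mathrm{root},x)$. The instance has length $N'=O(N)$. Assign the probabilities of Lemma~\ref{lem:gap}, choosing $b=O(\log N')$ so that \eqref{eq:gap} holds for $N'$ and $\Lambda=(N')^\gamma$. One run of the approximation algorithm then answers the test. \hfill$\blacksquare$

\end{document}
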